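# Interpolating with few binary weights: scaling laws and the role of the latent dimension in random feature networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with binary weights needs a number of parameters proportional to the number of random labels it stores. Labels produced by a simple rule should be cheaper. We determine how much cheaper in the random feature model of Baldassi et al., where $P$ patterns in $D$ latent dimensions are labelled by a perceptron and fitted by $N$ binary weights. Up to logarithmic factors, the interpolation threshold is $N=(P^2D)^{(D-2)/(3D-5)}$ for every $D\ge4$, fixed or growing, and $N=P^{2/3}$ for $D=3$. Four latent dimensions thus require polynomially fewer weights than either three or five. A polynomial-time algorithm reaches the threshold up to the same factors. In the proportional regime we remove the logarithms: both the capacity and the algorithmic capacity are of order $(P/D)^{1/3}$. For $D\geq 4$ we also find the entropy of the solutions and the generalization errors of the typical and of the best ones. The first error stays on a plateau as the network widens, while the second decays as a power of the width. The proofs treat the nonlinear model directly, without replicas or Gaussian equivalence.

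---

A neural network is usually called overparameterized when it has more weights than it needs to fit its training set. That number depends on the data. For random labels it is fixed, up to a constant, by counting bits. For structured labels it can be far smaller, and it measures how well the architecture exploits the structure.

Baldassi, Lauditi, Malatesta, Pacelli, Perugini and Zecchina [1] introduced a non-convex model in which this number can be studied. A teacher perceptron labels points of a latent space. The student sees these points only through random threshold units, which it combines with weights $\pm1$. Using the replica method with $P$, $N$ and $D$ proportional, they computed the interpolation threshold $\alpha_c=P/N$ as a function of $\alpha_T=P/D$. They also found a gap between this threshold and the point where algorithms begin to succeed.

The model is motivated by data of low effective dimension, and this suggests a question that the proportional computation leaves open. *When patterns are plentiful compared with the latent dimension, how many binary weights are needed to fit them?* The rule has only $D$ parameters, but a finite student can only approximate it, so the width must grow with $P$. One would also like to know whether the algorithmic gap widens in this limit, and what further overparameterization achieves. We answer these questions up to logarithmic factors, and the first two up to constants in the regime of [1].

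Section I discusses earlier work and defines the model. Section II states the results, and Section III describes the algorithm. The proofs are in the appendices.

## I. Binary random feature classifiers with abundant data

*Related work.* The capacity of the binary perceptron on independent random patterns was predicted by Krauth and Mézard [2] and studied rigorously in [3, 4]. Random features introduce strong dependence between the entries. This is normally handled by Gaussian equivalence, which replaces the nonlinear part of each feature by independent noise and applies in high dimension [5, 6]. For real output weights, sufficient widths for separating data by a random layer appear in [7]. We know of no earlier rigorous two-sided estimate of the threshold for the model of [1].

The closest precedent for our exponents is the work of Paccolat, Spigler and Wyart [8]. They argued heuristically, and confirmed numerically, that a support vector machine with a Laplace kernel learns a flat interface in $d$ dimensions with error $P^{-d/(3d-2)}$. The idea of balancing a length along the interface against a width across it is theirs. Their problem is convex and has infinitely many real parameters, so it has no interpolation threshold. Their exponent, with $d=D-1$, reappears below as the error of a uniformly random binary solution. The abundance of good interpolators was studied in [9], and Chen and El Alaoui [10] proved a large deviation principle for it for spherical linear classifiers at small proportional load.

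Our tools come from discrepancy theory. The scale $N^{1/2-1/(2k)}$ is the classical discrepancy of halfspaces in dimension $k$ [11, 12]. The classical lower bounds concern the maximum or the mean square, and can fail for the $L^1$ norm [13]. We need, and prove for random features, a lower bound that holds on a set of non-negligible measure. Our main algorithm uses linear feedback as in the self-balancing walk [14] and in online thinning [15, 16]. In the proportional regime we round a convex relaxation by the method of Lovett and Meka [17], as Li, Schramm and Zhou [18] did for independent patterns.

*The model.* The patterns $\xi^1,\dots,\xi^P$ and the features $F_1,\dots,F_N$ are independent standard Gaussian vectors in $\mathbb R^D$. A teacher $w^T\in\{\pm1\}^D$ assigns the labels $y(\xi)=\operatorname{sgn}(w^T\cdot\xi)$. A student $w\in\{\pm1\}^N$ predicts the sign of

$$f_w(\xi)=\sum_{i=1}^N w_i\operatorname{sgn}(F_i\cdot\xi).$$

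It is a *solution* if all stabilities $\Delta^\mu=y(\xi^\mu)f_w(\xi^\mu)/\sqrt N$ are positive. The number of solutions is $Z$. The generalization error is $\epsilon_g(w)=\mathbb P_\xi\big(y(\xi)f_w(\xi)\le0\big)$. Algorithms receive the patterns, the labels and the features.

We let $P\to\infty$, with $N$ at most a fixed power of $P$. "With high probability" (w.h.p.) means with probability tending to one along any sequence of parameters satisfying the stated conditions. The letters $c,C$ denote positive absolute constants, and

$$L=(\ln P)^2 .$$

## II. Solutions vs latent dimension: threshold phenomena

Put $k=D-2$ and define

$$\varepsilon(M)=\min\Big\{1,\ \sqrt D\,M^{-\frac12-\frac1{2k}}\Big\},\qquad N_\star=(P^2D)^{\frac{D-2}{3D-5}} .$$

For $3\le D\le P$ we have $P^{1/2}\le N_\star\le P$ and $P\varepsilon(N_\star)=N_\star$.

*Phase diagram.* Let $N_c=N_\star$ for $D\ge4$, and $N_c=P^{2/3}$ for $D=3$.

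**Theorem 1.** *Let $3\le D\le P/L$.*

1. *If $N\le L^{-40}N_c$, then w.h.p. there is no solution.*
2. *If $N\ge L^{14}N_c$, then a randomized polynomial-time algorithm finds a solution w.h.p.*

The table lists the exponents at fixed $D$, including those of Theorems 3 and 4 below.

| $D$ | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| Weights needed | $P^{2/3}$ | $P^{4/7}$ | $P^{3/5}$ | $P^{8/13}$ | $P^{2/3}$ |
| Typical error | – | $P^{-3/7}$ | $P^{-2/5}$ | $P^{-5/13}$ | $P^{-1/3}$ |
| Best error | – | $N^{-3/4}$ | $N^{-2/3}$ | $N^{-5/8}$ | $N^{-1/2}$ |

Once $D\ge\ln P$, the scale $N_\star$ is of order $(P^2D)^{1/3}$. In and near the proportional regime, no logarithms are needed.

**Theorem 2.** *Let $D\le P\le D^{4/3}$. If $N\le c(P^2D)^{1/3}$, then w.h.p. there is no solution. If $N\ge C(P^2D)^{1/3}$, then a randomized polynomial-time algorithm finds one w.h.p.*

In the notation of [1], the algorithmic and interpolation thresholds therefore satisfy

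$$c\,\alpha_T^{1/3}\le\alpha_{\rm alg}(\alpha_T)\le\alpha_c(\alpha_T)\le C\,\alpha_T^{1/3}\qquad(\alpha_T\ge1).$$

Both diverge with $\alpha_T$, and their ratio stays bounded.

*Typical solutions.* The scale $N_\star$ also governs the uniform measure on solutions at every larger width.

**Theorem 3.** *Let $4\le D\le P/L$ and $N\ge L^{14}N_\star$. Then w.h.p.*

$$L^{-41}N_\star\le N\ln2-\ln Z\le L^{15}N_\star ,$$

*and all but a fraction $e^{-N_\star}$ of the solutions satisfy*

$$L^{-52}\,N_\star/P\le\epsilon_g(w)\le L^{16}\,N_\star/P .$$

Further overparameterization thus improves a typical solution by logarithmic factors at most.

*Atypical solutions.* Rare solutions do benefit from width, and their rarity can be quantified.

**Theorem 4.** *Let $4\le D\le P/L$ and $N_\star\le M\le N/L^{14}$. Then w.h.p.:*

1. *At least $2^Ne^{-L^{15}M}$ solutions have $\epsilon_g\le C\varepsilon(M)$, and a randomized polynomial-time algorithm finds one.*
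2. *At most $2^{N+1}e^{-M}$ weight vectors have $\epsilon_g\le L^{-40}\varepsilon(M)$.*
3. *The smallest error of a solution lies between $L^{-40}\varepsilon(N)$ and $L^{11}\varepsilon(N)$.*

*Origin of the exponents.* The following picture is only a guide to the proofs. The teacher's boundary meets the unit sphere in an equator of dimension $k$, on which $f_w$ should vanish. By giving up entropy $M$, the student can cancel the fluctuations of $f_w$ along the equator down to the length $h=M^{-1/k}$. This leaves noise of size $\sqrt{Nh}$. The same entropy buys a slope $\sqrt{NM}$ across the equator.

The student's boundary therefore wanders in a band of width $\sqrt{h/M}$, which has probability about $\varepsilon(M)$. Each of the $P\varepsilon(M)$ patterns in the band costs about one more bit. The total cost $M+P\varepsilon(M)$ is smallest near $M=N_\star$, and only $N$ bits are available.

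Gaussian equivalence treats the noise as impossible to cancel, which amounts to setting $h=1$. It would give $P^{2/3}$ in every fixed dimension. The exponent $2/3$ at $D=3$ has a different cause. There, below the threshold, some two patterns with opposite labels have identical feature vectors.

## III. An efficient algorithm

The algorithm of Theorems 1 and 4 has three steps.

1. It recovers the binary teacher as the sign of the Hebbian sum $\sum_\mu y(\xi^\mu)\xi^\mu$. This is easy at these sample sizes. The difficulty lies in expressing the rule through the given features.
2. It designs a small bias $b(F)$ for the weight of a feature $F$. One term creates the slope across the equator. The other places a narrow bump at each pattern in the band. The averaged network then fits the data.
3. It draws the weights one at a time, with this bias plus a feedback term that cancels accumulated errors. Independent draws would leave noise $\sqrt N$, and the feedback reduces it to about $\sqrt{Nh}$.

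Every weight is drawn from a nearly fair coin. The output therefore has large entropy, which gives the lower bounds on the number of solutions.

## IV. Concluding remarks

With abundant data, the model of [1] interpolates with far fewer binary weights than patterns. The algorithmic gap does not change the exponent of the threshold. The distinction between typical and atypical solutions, on the other hand, becomes a separation by a power of the width.

The results are asymptotic, and the powers of $L$ have not been optimized. We have not determined sharp constants, nor located the local entropy transition of [1]. The proofs use the jump of the sign activation, and we expect other exponents at fixed $D$ for smoother activations.

## Appendix A: Preliminary definitions and tools

A quantity is *negligible* if it is smaller than every inverse power of $P$. Thus $e^{-cL}$ is negligible, and $\ln N=o(L)$. The *density* of a subset of $\{\pm1\}^N$ is its size divided by $2^N$. We use the notation $f_w$ also for real $w$.

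*Coordinates.* Let $e=w^T/\sqrt D$, and let the equator $\mathbb S^k$ be the unit sphere of $e^\perp$. Since $f_w$ ignores the norm of its input, we write inputs as

$$x=z\cos t+e\sin t,\qquad z\in\mathbb S^k,\quad |t|\le\pi/2 .$$

Since $f_w$ is odd, we replace the patterns by $x^\mu=y(\xi^\mu)\xi^\mu/|\xi^\mu|$, with coordinates $z^\mu$ and $t_\mu>0$. Then $w$ is a solution exactly when $f_w(x^\mu)>0$ for all $\mu$.

For a feature $F$, let $F^\perp$ be its projection on $e^\perp$ and put $a=F^\perp/|F^\perp|$. The direction $a$ is uniform on $\mathbb S^k$, and $\operatorname{sgn}(F\cdot z)=\operatorname{sgn}(a\cdot z)$. Finally, let $\delta(z,z')=\sqrt{1-(z\cdot z')^2}$.

We use four elementary facts.

- For a random input, $z$ is uniform and independent of $t$. The density of $t$ is proportional to $\cos^kt$. It is at most $C\sqrt D$, and at least $c\sqrt D$ for $|t|\le D^{-1/2}$.
- A random feature separates two points at angle $\theta$ with probability $\theta/\pi$.
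- $\mathbb P_z(\delta(z,z')\le r)\le r^k$. Indeed, $\delta^2$ has the law $\mathrm{Beta}(k/2,1/2)$, which stochastically dominates $\mathrm{Beta}(k/2,1)$.
- For $r\le2$, the sphere $\mathbb S^k$ has a Euclidean $r$-net of at most $(C/r)^k$ points.

*Concentration.* Besides textbook inequalities, we use the following three.

**(T)** [19] If $\mathcal A\subset\{\pm1\}^N$ has density $\rho$ and $w$ is uniform, then $\mathbb E\exp(\operatorname{dist}(w,\operatorname{conv}\mathcal A)^2/16)\le1/\rho$. Consequently, a linear map $\mathcal R$ into a Hilbert space satisfies $\|\mathcal Rw\|\le2\|\mathcal R\|_{\rm HS}+u\|\mathcal R\|_{\rm op}$ outside a set of density $2e^{-u^2/16}$.

**(F)** [20] Suppose a martingale starts at zero, has increments at most $\sigma$ in absolute value, and has total conditional variance at most $\sigma^2$. For $u\ge1$, its absolute value exceeds $u\sigma$ with probability at most $2e^{-u/3}$.

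**(C)** If $X_j\in[0,B]$ are adapted, then $\sum X_j\le2\sum\mathbb E[X_j\mid\text{past}]+BL$ except with probability $e^{-L}$. This follows from $e^u\le1+2u$ on $[0,1]$.

The next lemma gives a test function that detects one hyperplane and ignores distant ones. We will apply it both to features and to patterns.

**Lemma 1.** *For $0<r\le1/2$ there is an odd function $\psi_r$ on $[-1,1]$ with*

$$|\psi_r|\le C\sqrt L/r,\qquad \mathbb E_z\,\psi_r(a\cdot z)^2\le CL/r ,$$

*such that $\Lambda_r(a,a')=\mathbb E_z[\psi_r(a\cdot z)\operatorname{sgn}(a'\cdot z)]$ satisfies*

$$\Lambda_r(a,a)=1,\qquad|\Lambda_r|\le1,\qquad|\Lambda_r(a,a')|\le e^{-L/4}\ \text{ if }\delta(a,a')\ge r .$$

*Proof.* Let $\gamma$ be the standard Gaussian density, and set

$$\chi(u)=e^{-u^2/2}\cos(\sqrt L\,u),\qquad\tilde\psi(u)=-\frac{\chi'(u/r)}{2r\gamma(u)} .$$

Then $|\tilde\psi(u)|\le C\sqrt L\,r^{-1}e^{-u^2/4r^2}$. Define $\psi_r(s)=\mathbb E\,\tilde\psi(|X|s)$, where $X$ is standard Gaussian in $e^\perp$. The two size bounds follow, the second by Jensen's inequality.

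We have $\Lambda_r(a,a')=\mathbb E[\tilde\psi(a\cdot X)\operatorname{sgn}(a'\cdot X)]$, which vanishes if $a\cdot a'=0$. Otherwise put $\theta=\delta(a,a')/(r|a\cdot a'|)$. Integrate first over $a\cdot X$, using

$$\int\tilde\psi(u)\operatorname{sgn}(u-u_0)\gamma(u)\,du=\chi(u_0/r).$$

This gives

$$\Lambda_r(a,a')=\operatorname{sgn}(a\cdot a')\int\chi(\theta u)\gamma(u)\,du=\frac{\operatorname{sgn}(a\cdot a')}{\sqrt{1+\theta^2}}\exp\Big(-\frac{L\theta^2}{2(1+\theta^2)}\Big).$$

The claims follow, since $\delta\ge r$ implies $\theta\ge1$. ∎

## Appendix B: Counting configurations with small error

In this appendix $D\ge4$, so $k\ge2$. Call $w$ *$(\lambda,\eta)$-quiet* if $\mathbb P_z(|f_w(z)|>\lambda)\le\eta$.

### 1. Noise on the equator

**Lemma 2.** *Let $P^{1/4}\le M\le N$ and $h=M^{-1/k}$. W.h.p. the $(L^{-5}\sqrt{Nh},L^{-9})$-quiet vectors have density at most $e^{-M}$.*

*Proof.* In Steps 1 and 2 we assume $M\le N/1000$ and prove the bound for the larger set of $(L^{-3}\sqrt{Nh},L^{-8})$-quiet vectors. Suppose that this set has density above $e^{-M}$.

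*Step 1: a large set of small $L^1$ diameter.* Consider the map $\mathcal S:w\mapsto f_w$ from $\mathbb R^N$ to $L^2(\mathbb S^k)$, and let $m=\lfloor M/L\rfloor$. There is a $C\sqrt L\,h$-net of at most $m$ points. Moving each $a_i$ to the nearest net point gives a map of rank at most $m$, at squared Hilbert–Schmidt distance at most $C\sqrt L\,Nh$ from $\mathcal S$. The singular values of $\mathcal S$ therefore satisfy $\sum_{j>m}\sigma_j^2\le C\sqrt L\,Nh$.

Let $\Pi$ project on the top $2m$ right singular vectors, and let $\mathcal R=\mathcal S(I-\Pi)$. Then

$$\|\mathcal R\|_{\rm HS}^2\le C\sqrt L\,Nh,\qquad\|\mathcal R\|_{\rm op}^2\le C\sqrt L\,Nh/m .$$

By (T), $\|\mathcal Rw\|_2\le CL^{3/4}\sqrt{Nh}$ outside a set of density $e^{-2M}$. Discard that set.

Classify the remaining quiet vectors by rounding the $2m$ coordinates of $\Pi w$ to multiples of $1/N$. There are at most $(3N^{3/2})^{2m}\le e^{M/2}$ classes, so some class $\mathcal A$ has density at least $e^{-2M}$.

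Let $w,w'\in\mathcal A$. Since $\|\mathcal S\|_{\rm op}\le\sqrt N$, we have $\|\mathcal S\Pi(w-w')\|_2\le1$, and hence $\|f_w-f_{w'}\|_2\le L\sqrt{Nh}$. Apply Cauchy–Schwarz on the set, of measure at most $2L^{-8}$, where either function exceeds $L^{-3}\sqrt{Nh}$ in absolute value. We obtain

$$\|f_w-f_{w'}\|_1\le4L^{-3}\sqrt{Nh}. \tag{1}$$

By convexity, (1) holds throughout $\operatorname{conv}\mathcal A$.

*Step 2: w.h.p. no such set exists.* Put $r=h/L$, and define

$$\Psi_w(z)=\sum_iw_i\psi_r(a_i\cdot z),\qquad\Lambda_{ij}=\Lambda_r(a_i,a_j).$$

Then $\langle\Psi_w,f_v\rangle=w^\top\Lambda v$ and $\operatorname{tr}\Lambda=N$. The expected number of pairs $i\ne j$ with $\delta(a_i,a_j)<r$ is at most $N^2/(ML^2)$. So w.h.p.

$$\|\Lambda\|_{\rm HS}^2\le N+N^2/(ML)+1\le N^2/(500M).$$

For fixed $z$ and random $w$ and features, $\Psi_w(z)$ is a sum of independent centred terms. As $Nh\ge L$, (F) applies with $\sigma=CL\sqrt{N/h}$. So $|\Psi_w(z)|$ exceeds $B=L^2\sqrt{N/h}$ with negligible probability. By Markov's inequality, w.h.p. over the features, $\mathbb E_{w,z}[|\Psi_w|\mathbf 1\{|\Psi_w|>B\}]$ is negligible. Neither of these two events refers to $\mathcal A$.

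Let $w$ be uniform on the cube. By (T) and Jensen's inequality, $w=w'+u$ with $w'\in\operatorname{conv}\mathcal A$ and $\mathbb E|u|^2\le32M$. Fix $w_0\in\mathcal A$. Using $\mathbb E\Psi_w=0$, then (1) and $|f_{w'}-f_{w_0}|\le2N$, we get

$$\begin{aligned}N&=\mathbb E\langle\Psi_w,f_{w'}-f_{w_0}\rangle+\mathbb E\,w^\top\Lambda u\\&\le4BL^{-3}\sqrt{Nh}+o(1)+\|\Lambda\|_{\rm HS}\sqrt{32M}\\&\le4N/L+o(1)+N/2 .\end{aligned}$$

This is a contradiction.

*Step 3: from few quiet vectors to none.* Call a block of $N$ features *good* if it admits an $(L^{-4}\sqrt{N^{1-1/k}},L^{-9})$-quiet vector. Let $p$ be the probability of this event. The remaining case $N/1000<M\le N$ follows if we show $p\to0$.

Let $s=1000$ and $K=2^s$, and draw $n=KN$ features. Consider their partitions into $K$ blocks of size $N$, labelled by $\ell\in\{\pm1\}^s$. There are at least $2^{sn}/(n+1)^K$ such partitions. The expected fraction in which all blocks are good is $p^K$.

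For a partition with all blocks good, choose a quiet vector $v_\ell$ on each block, extended by zero. Form the $s+1$ sign vectors

$$w^0=\sum_\ell v_\ell,\qquad w^j=\sum_\ell\ell_jv_\ell\quad(1\le j\le s).$$

Each is $(L^{-3}\sqrt{n^{1-1/k}},L^{-8})$-quiet once $L\ge K$. Together they determine the partition, because feature $i$ has label $(w_i^0w_i^j)_{j\le s}$.

Apply Steps 1 and 2 with $n$ features and $M=n/1000$. W.h.p. there are at most $2^ne^{-n/1000}$ such quiet vectors. The fraction of partitions with all blocks good is then at most

$$(n+1)^K\,2^{-sn}\big(2^ne^{-n/1000}\big)^{s+1}\le(n+1)^K(2/e)^n\to0 .$$

Hence $p^K\to0$. Since $K$ is a constant, $p\to0$. ∎

### 2. From noise to errors

**Proposition 1.** *Let $D\ge4$.*

1. *For $P^{1/4}\le M\le N$, w.h.p. the vectors with $\epsilon_g\le L^{-40}\varepsilon(M)$ have density at most $2e^{-M}$. In particular, there are none when $M=N$.*
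2. *For every $N$, w.h.p. all vectors have $\epsilon_g\ge c/(NL)$.*

*Proof.* Fix $\tau\le D^{-1/2}$. Let $x$ have coordinates $(z,t)$, with $z$ uniform and $t$ uniform on $[-\tau,\tau]$. The probability that $w$ misclassifies $x$ is at most $C\epsilon_g(w)/(\sqrt D\tau)$.

Let $p_i$ be the probability that $F_i$ separates $x$ from $z$. Separation requires $|a_i\cdot z|\le|g_i|\tan\tau$, where $g_i=F_i\cdot e/|F_i^\perp|$. The density of $a_i\cdot z$ is at most $C\sqrt D$, and $\mathbb Eg_i^2=1/(k-1)$. Therefore

$$\mathbb Ep_i=\tau/(2\pi),\qquad\mathbb Ep_i^2\le C\tau^2 . \tag{2}$$

So w.h.p. $\sum p_i^2\le LN\tau^2$, and hence $\sum p_i\le\sqrt L\,N\tau$.

With probability at least $\frac12-\sum p_i$, we have both $tf_w(z)\le0$ and $f_w(x)=f_w(z)$, so that $x$ is misclassified. Taking $\tau=1/(NL\sqrt D)$ proves part 2.

For part 1, let $d_w=\mathbb E_x|f_w(x)-f_w(z)|$. Suppose that $|f_w(z)|>\lambda$ and that $t$ has the opposite sign to $f_w(z)$. Then either $x$ is misclassified or $|f_w(x)-f_w(z)|>\lambda$. Hence

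$$\tfrac12\,\mathbb P_z(|f_w(z)|>\lambda)\le\frac{C\epsilon_g(w)}{\sqrt D\,\tau}+\frac{d_w}{\lambda}. \tag{3}$$

For uniform $w$, Cauchy–Schwarz gives $\mathbb E_wd_w\le2(\sum p_i)^{1/2}$. Flipping $w_i$ changes $d_w$ by at most $4p_i$. By the bounded differences inequality, outside a set of density $e^{-2M}$,

$$d_w\le2L^{1/4}\sqrt{N\tau}+4\tau\sqrt{LNM}.$$

Choose $\tau=L^{-30}\varepsilon(M)/\sqrt D$. With $h=M^{-1/k}$ we have $\tau\le L^{-30}\sqrt{h/M}\le L^{-30}h$, so the last bound is $o(L^{-14}\sqrt{Nh})$. If also $\epsilon_g(w)\le L^{-40}\varepsilon(M)$, then (3) shows that $w$ is $(L^{-5}\sqrt{Nh},L^{-9})$-quiet. Lemma 2 now gives the density bound. For $M=N$ the set is empty because $2e^{-N}<2^{-N}$. ∎

## Appendix C: Construction of solutions

**Proposition 2.** *Let $3\le D\le P/L$ and $N_c\le M\le N/L^{14}$. W.h.p. the solutions with $\epsilon_g\le C\varepsilon(M)$ have density at least $e^{-L^{15}M}$, and a randomized polynomial-time algorithm finds one.*

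The proof occupies this appendix. Put

$$h=M^{-1/k},\qquad\tau=\sqrt{h/M},\qquad\beta=L^6\sqrt{M/N}.$$

Then $1/M\le\tau\le h$ and $\beta\le1/L$. Also $\sqrt D\tau=\varepsilon(M)\le M/P$.

### 1. The averaged network

Let $\mathcal C=\{\mu:t_\mu\le\tau\}$. W.h.p. $|\mathcal C|\le CM$ and $\min_\mu t_\mu\ge P^{-2}$. Write $\delta_{\mu\nu}=\delta(z^\mu,z^\nu)$.

For $\mu\in\mathcal C$, let $r_\mu$ be the largest of $h/2,h/4,\dots$ such that

$$r_\mu\le\max(t_\nu,\delta_{\mu\nu})\quad\text{for all }\nu\in\mathcal C\setminus\{\mu\}. \tag{4}$$

At most $L$ values are possible. Let $A_\mu=\min(r_\mu,\tau)$ for $\mu\in\mathcal C$, and $A_\mu=0$ otherwise. Define

$$B(a)=\sum_{\mu\in\mathcal C}A_\mu\psi_{r_\mu}(a\cdot z^\mu).$$

**Lemma 3.** *W.h.p. $|B(a)|\le L^3$ outside a set of $a$ of negligible measure.*

*Proof.* Condition on latitudes $t_\mu$ with the two properties above, and fix $a$. Put $U_r(z)=\min(r,\tau)^2\psi_r(a\cdot z)^2$. By Lemma 1, $U_r\le CL$ and $\mathbb EU_r\le CL\tau^2/r$. We bound $V=\sum_{\mu\in\mathcal C}U_{r_\mu}(z^\mu)$ one radius at a time. Each bound below fails with negligible probability.

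For $r=h/2$, the sum of $U_r(z^\mu)$ over all of $\mathcal C$ has mean at most $CLM\tau^2/h=CL$. By (C), it is at most $CL^2$.

If $r_\mu=r\le h/4$, then $\mu$ has a partner $\nu\in\mathcal C$ with $\delta_{\mu\nu}<2r$. Consider first the sum

$$\sum_{\mu\in\mathcal C}U_r(z^\mu)\,\mathbf 1\{\exists\,\nu\in\mathcal C:\ \nu<\mu,\ \delta_{\mu\nu}<2r\}.$$

Reveal the $z^\mu$ in increasing order. The conditional means add up to at most $\sum_{\nu\in\mathcal C}Y(z^\nu)$, where

$$Y(z')=|\mathcal C|\,\mathbb E_z\big[U_r(z)\mathbf 1\{\delta(z,z')<2r\}\big].$$

The variables $Y(z^\nu)$ are independent and bounded by $CLM(2r)^k\le CL$. Their means add up to at most

$$CLM^2(2r)^k\tau^2/r\le CL(2r/h)^{k-1}\le CL .$$

Two applications of (C) bound the sum by $CL^2$. Partners with $\nu>\mu$ are handled by reversing the order. Summing over the radii gives $V\le CL^3$.

The radii and $V$ are unchanged when any $z^\mu$ is replaced by $-z^\mu$, and $\psi_r$ is odd. So, given the pairs $\{\pm z^\mu\}$, the variable $B(a)$ is a sum of terms with independent random signs and total variance $V$. By Hoeffding's inequality, $|B(a)|>L^3$ has negligible probability. Fubini's theorem and Markov's inequality finish the proof. ∎

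Let $\tilde B$ be $B$ clipped to $[-L^3,L^3]$. Define the bias and the averaged network by

$$b(F)=\beta\Big(\operatorname{sgn}(F\cdot e)+\frac{\tilde B(a)}{10L^3}\Big),\qquad\bar f(x)=N\,\mathbb E_F[b(F)\operatorname{sgn}(F\cdot x)] .$$

Let $x$ have coordinates $(z,t)$ with $t>0$. Then $\mathbb E[\operatorname{sgn}(F\cdot e)\operatorname{sgn}(F\cdot x)]=2t/\pi$. Replacing $x$ by $z$ in the term containing $\tilde B$ costs at most one tenth of this amount. So, up to a negligible error,

$$\frac{\bar f(x)}{N\beta}\ge\frac{9t}{5\pi}+\frac1{10L^3}\sum_{\mu\in\mathcal C}A_\mu\Lambda_{r_\mu}(z^\mu,z).$$

Take $x=x^\nu$. Its own term in the sum is $A_\nu$. Terms with $\delta_{\mu\nu}\ge r_\mu$ are negligible. Every other term is at least $-t_\nu$: if $\nu\in\mathcal C$, then (4) gives $A_\mu\le r_\mu\le t_\nu$, and otherwise $A_\mu\le\tau<t_\nu$.

The number of these other terms is at most the number of $\mu\in\mathcal C\setminus\{\nu\}$ with $\delta_{\mu\nu}<h$. Given the latitudes, this is a binomial variable of mean at most $CMh^k=C$. It exceeds $L$ with negligible probability. Since $N\beta=L^6\sqrt{NM}$, w.h.p. every pattern satisfies

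$$\bar f(x^\nu)\ge L^2\sqrt{NM}\,m_\nu,\qquad m_\nu:=t_\nu+A_\nu . \tag{5}$$

The same argument gives (5), with $m=t$, for fresh inputs with $t>\tau$, outside a set of negligible measure.

### 2. Tight patterns

Call $\nu$ *tight* if $m_\nu<\tau/2$. Then $\nu\in\mathcal C$ and $A_\nu=r_\nu<h/2$. By maximality of $r_\nu$, some $\mu\ne\nu$ has

$$\rho_{\mu\nu}:=\max(t_\mu,t_\nu,\delta_{\mu\nu})\le2m_\nu<\tau .$$

For a fixed pair, $\mathbb P(\rho_{\mu\nu}\le u)\le CDu^{k+2}$. Integration by parts gives

$$\mathbb E\sum_{\mu\ne\nu}\rho_{\mu\nu}^{-2}\mathbf 1\{\rho_{\mu\nu}\le\tau\}\le CP^2D\tau^k\le CM^2 .$$

For $k\ge2$ the last step uses $P\sqrt D\tau\le M$. For $k=1$ it uses $\tau=1/M$ and $M\ge P^{2/3}$. Thus w.h.p.

$$\sum_{\nu\text{ tight}}m_\nu^{-2}\le LM^2 . \tag{6}$$

### 3. Drawing the weights with feedback

Let $\varphi$ map features to a Euclidean space, with $|\varphi|\le\beta$. Both $b$ and $\varphi$ may depend on the data, but not on $F_1,\dots,F_N$. Note that $|b|\le2\beta$.

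For $i=1,\dots,N$, draw $w_i\in\{\pm1\}$ with conditional mean

$$\operatorname{clip}\big(b(F_i)-\langle\hat S_{i-1},\varphi(F_i)\rangle\big),\qquad\hat S_i=\sum_{j\le i}\big(w_j\varphi(F_j)-\mathbb E_F[b\varphi]\big). \tag{7}$$

The clipping is to the interval $[-L\beta,L\beta]\subset[-1,1]$.

**Lemma 4.** *Fix a function $s(F)$ with $|s|\le1$ and a vector $v$, and put $R=s-\langle v,\varphi\rangle$. Except with negligible probability,*

$$\Big|\sum_iw_is(F_i)-N\,\mathbb E_F[bs]\Big|\le L\big(|v|+\sqrt N\|R\|_2+\|R\|_\infty\big)+\text{negligible}.$$

*Proof.* Let $\Sigma=\mathbb E_F[\varphi\varphi^\top]$ and $Q=I-\Sigma$. Since $0\preceq\Sigma\preceq I$, diagonalization gives

$$\sum_{n\ge0}Q^n\Sigma Q^n\preceq I,\qquad(I-Q^n)^2\preceq n\Sigma . \tag{8}$$

We analyze a slightly modified process. Start from $S_0=0$, draw $w_i$ with mean $q_i(F_i)$, and update $S_i$, where

$$q_i=\operatorname{clip}(b-\langle S_{i-1},\varphi\rangle),\qquad\zeta_i[\phi]=w_i\phi(F_i)-\mathbb E_F[q_i\phi],\qquad S_i=QS_{i-1}+\zeta_i[\varphi].$$

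For a fixed scalar function $\phi$, the variable $\zeta_i[\phi]$ is a martingale difference. It is bounded by $2\|\phi\|_\infty$ and has conditional variance at most $\|\phi\|_2^2$.

We have $S_i=\sum_{j\le i}Q^{i-j}\zeta_j[\varphi]$. By (8) and (F), for each fixed $F$ we get $|\langle S_i,\varphi(F)\rangle|\le L\beta/2$ except with negligible probability. Since $|S_i|\le2N$, the clipping error

$$\kappa_i=\mathbb E_F\big|q_i-b+\langle S_{i-1},\varphi\rangle\big|$$

has negligible mean. Comparing the two recursions gives $|S_i-\hat S_i|\le\sum_{j\le i}\kappa_j$ along the modified process. That process can therefore be coupled to (7) with negligible probability of disagreement.

Let $\langle u,\varphi\rangle$ be the $L^2$ projection of $R$ on the span of the coordinates of $\varphi$. Then $\mathbb E_F[\varphi s]=\Sigma(v+u)$ and $u^\top\Sigma u\le\|R\|_2^2$. Up to an error of at most $\sum\kappa_i$, the difference in the lemma equals

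$$\sum_j\zeta_j[s]-\sum_i\langle S_{i-1},\Sigma(v+u)\rangle=\sum_j\zeta_j[\phi_j],$$

where summing the geometric series gives

$$\phi_j=R+\langle Q^{N-j}v,\varphi\rangle-\langle(I-Q^{N-j})u,\varphi\rangle .$$

By (8),

$$\sum_j\|\phi_j\|_2^2\le3|v|^2+6N\|R\|_2^2,\qquad\|\phi_j\|_\infty\le\|R\|_\infty+|v|+\sqrt N\|R\|_2 .$$

Now apply (F). ∎

### 4. Choice of the feedback coordinates

The map $\varphi$ has two groups of coordinates, each of squared norm at most $\beta^2/2$.

*Tight patterns.* For each tight $\nu$, include the coordinate

$$\frac{\beta\operatorname{sgn}(F\cdot x^\nu)}{\sqrt{2L}\,Mm_\nu}.$$

The norm bound is (6). The function $\operatorname{sgn}(F\cdot x^\nu)$ is then represented with $R=0$ and $|v|=\sqrt{2L}\,Mm_\nu/\beta\le\sqrt{NM}\,m_\nu$.

*A tree on the equator.* Let $h_0=C_0h$, with $C_0$ a large constant. If $h_0\ge1$, omit this group. Otherwise let $\mathcal N_0$ be an $h_0$-separated $2h_0$-net of $\mathbb S^k$. Let $\mathcal N_j$ be a maximal $2^jh_0$-separated subset of $\mathcal N_{j-1}$. After $J=o(L)$ levels a single root remains.

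Each $p\in\mathcal N_j$ with $j<J$ has a parent $p'\in\mathcal N_{j+1}$ within distance $2^{j+1}h_0$. Take as coordinates all the differences $\operatorname{sgn}(F\cdot p)-\operatorname{sgn}(F\cdot p')$, together with the sign at the root.

Fix $F$ and a level $j$, and put $r=2^jh_0$. A nonzero coordinate requires $|a\cdot p|\le2r$, so $p$ lies within $3r$ of $\mathbb S^k\cap a^\perp$. That sphere has an $r$-net of at most $2(C/r)^{k-1}$ points. A ball of radius $4r$ contains at most $9^{k+1}$ points of $\mathcal N_j$. For $C_0$ large, the level thus has at most $C^kh_0^{1-k}\le C_0Mh$ nonzero coordinates.

The total squared norm is at most $1+4JC_0Mh\le LMh/2$. We multiply these coordinates by $\beta/\sqrt{LMh}$.

Given $x$ with coordinates $(z,t)$ and $t>0$, choose $p\in\mathcal N_0$ within $2h_0$ of $z$. Telescoping from $p$ to the root writes $\operatorname{sgn}(F\cdot p)=\langle v,\varphi\rangle$. For $s=\operatorname{sgn}(F\cdot x)$ this gives

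$$|v|\le L\sqrt{Mh}/\beta\le\sqrt{Nh},\qquad\|R\|_2^2\le C(t+h),\qquad\|R\|_\infty\le2 . \tag{9}$$

If the tree was omitted, (9) holds with $v=0$, because then $h\ge1/C_0$.

### 5. Proof of Proposition 2

*Fitting and generalization.* Consider a pattern that is not tight, or a fresh input with $t>\tau$. It has $m\ge\max(t,\tau/2)$. Since $\tau\le h$,

$$\sqrt{N(t+h)}\le C\sqrt{Nh}\,\frac m\tau=C\sqrt{NM}\,m .$$

Lemma 4 and (9) give $|f_w(x)-\bar f(x)|\le CL\sqrt{NM}\,m$, except with negligible probability. The same bound holds for tight patterns, using their own coordinates. This error is smaller than the lower bound (5).

A union bound over the patterns shows that $w$ is w.h.p. a solution. By Markov's inequality, w.h.p. it misclassifies a negligible fraction of the inputs with $|t|>\tau$. Hence $\epsilon_g(w)\le C\sqrt D\tau=C\varepsilon(M)$.

*Counting.* Condition on the data and the features, and let $\pi$ be the law of $w$. All conditional means are at most $L\beta$ in absolute value. By the chain rule, the relative entropy of $\pi$ with respect to the uniform measure is at most $NL^2\beta^2=L^{14}M$.

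W.h.p. $\pi$ gives mass at least $1/2$ to the solutions with $\epsilon_g\le C\varepsilon(M)$. If these have density $\rho$, the data processing inequality gives $\frac12\ln(1/\rho)-\ln2\le L^{14}M$. Thus $\rho\ge e^{-L^{15}M}$.

*Running time.* The variables $w^T_j\,y(\xi^\mu)\xi_j^\mu$ are subgaussian with mean $\sqrt{2/(\pi D)}$. The sign of the Hebbian sum therefore equals $w^T$ except with probability $De^{-cP/D}$, which is negligible.

The net $\mathcal N_0$ is extracted greedily from a normalized cubic grid of at most $(C/h_0)^{k+1}\le M^2$ points. The values of $\psi_r$ and the vector $\mathbb E_F[b\varphi]$ are expectations of polynomially bounded functions. Sampling thus computes each $b(F_i)$ and this vector to accuracy $N^{-3}$ in polynomial time. Such errors change the law of $w$ by $o(1)$ in total variation. ∎

## Appendix D: Threshold, entropy and generalization error

Given the features, each $w$ is a solution with probability

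$$(1-\epsilon_g(w))^P\le e^{-P\epsilon_g(w)} . \tag{10}$$

*Proof of Theorem 1.* Part 2 is Proposition 2 with $M=N_c$.

For part 1, first let $D\ge4$. If $N<P^{1/4}$, Proposition 1(2) and (10) give, w.h.p.,

$$\mathbb E[Z\mid F]\le2^Ne^{-cP/(NL)}\to0 .$$

If $P^{1/4}\le N\le L^{-40}N_\star$, use Proposition 1(1) with $M=N$. Every $w$ has $P\epsilon_g(w)\ge L^{-40}P\varepsilon(N_\star)\ge N$. So $\mathbb E[Z\mid F]\le(2/e)^N\to0$.

Now let $D=3$ and $u=LP^{-2/3}$. Count the pairs with $t_\mu,t_\nu\le u$ for which the angle between $z^\mu$ and $-z^\nu$ is at most $u$. A pair qualifies with probability of order $u^3$. Two pairs sharing an index both qualify with probability $O(u^5)$, and disjoint pairs are independent. The count has mean of order $L^3$ and variance $O(L^3+P^3u^5)=o(L^6)$. So w.h.p. such a pair exists.

Fix one. The angle between $x^\mu$ and $-x^\nu$ is at most $3u$, so some feature separates them with probability at most $Nu\to0$. If none does, then $f_w(x^\mu)=-f_w(x^\nu)$ for every $w$, and there is no solution. ∎

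*Proof of Theorem 3.* Proposition 2 with $M=N_\star$ gives $Z\ge2^Ne^{-L^{15}N_\star}$.

For the upper bound on $Z$, take $M=L^{-40}N_\star$. By Proposition 1, all vectors outside a set of density $2e^{-M}$ have $P\epsilon_g\ge L^{-40}P\varepsilon(M)\ge M$. By (10), $\mathbb E[Z\mid F]\le3\cdot2^Ne^{-M}$. Hence w.h.p. $Z\le2^Ne^{-M/2}$.

By (10) and Markov's inequality, the solutions with $\epsilon_g>L^{16}N_\star/P$ w.h.p. have density at most $e^{-L^{16}N_\star/2}$.

Finally, apply Proposition 1 with $M=\min(N,L^{16}N_\star)$. Since $\frac12+\frac1{2k}\le\frac34$, we have $\varepsilon(M)\ge L^{-12}N_\star/P$. So the vectors with $\epsilon_g<L^{-52}N_\star/P$ either do not exist or have density at most $2e^{-L^{16}N_\star}$. Comparing both densities with the lower bound on $Z$ finishes the proof. ∎

*Proof of Theorem 4.* Parts 1 and 2 are Propositions 2 and 1. For part 3, use Proposition 1 with $M=N$ and Proposition 2 with $M=N/L^{14}$, noting that $C\varepsilon(N/L^{14})\le L^{11}\varepsilon(N)$. ∎

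## Appendix E: The proportional regime

Here $D\le P\le D^{4/3}$. A norm comparison replaces Lemma 1.

**Lemma 5.** *Let $x_1,\dots,x_n$ be unit vectors with $\sum_{j\ne i}|x_i\cdot x_j|^3\le1/2$ for every $i$. For $p\in\mathbb R^n$ and a standard Gaussian vector $X$, put $f=\sum_jp_j\operatorname{sgn}(X\cdot x_j)$. Then*

$$\|f\|_1\ge c\|f\|_2,\qquad c|p|^2\le\|f\|_2^2\le(\|\Gamma\|_{\rm op}+2)|p|^2 ,$$

*where $\Gamma$ is the Gram matrix of the $x_j$.*

*Proof.* The normalized Hermite coefficients $s_\ell$ of the sign function vanish for even $\ell$, and $s_3\ne0$. The degree $\ell$ component of $f$ has squared norm $s_\ell^2\sum_{i,j}p_ip_j\Gamma_{ij}^\ell$. For $\ell\ge3$, diagonal dominance puts this between $\frac12s_\ell^2|p|^2$ and $\frac32s_\ell^2|p|^2$. This gives the bounds on $\|f\|_2$.

It also gives $\|f\|_2\le C\|g\|_2$, where $g$ is the sum of the components of degrees one and three. Gaussian hypercontractivity gives $\|g\|_4\le3^{3/2}\|g\|_2$. By Hölder's inequality,

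$$\|g\|_2^2=\mathbb E[fg]\le\|f\|_1^{1/2}\|f\|_2^{1/2}\|g\|_4 ,$$

and the first claim follows. ∎

Among at most $P$ random directions, w.h.p. all pairwise inner products are at most $\sqrt{L/D}$ in absolute value. So the lemma applies to the patterns, and also to the $a_i$ when $N\le P$.

*Proof of Theorem 2: absence of solutions.* The case $N<P^{1/4}$ is handled as in Appendix D. Otherwise, Lemma 5 and the Paley–Zygmund inequality give a constant $c_1$ such that every $w$ satisfies

$$\mathbb P_z(|f_w(z)|>c_1\sqrt N)\ge c_1 .$$

Use (3) with $\lambda=c_1\sqrt N$ and $\tau=\min\{D^{-1/2},c_1^2/(4\sqrt N)\}$. By (2) and Chebyshev's inequality, w.h.p. $d_w\le2\sum p_i\le N\tau$ for every $w$. Hence

$$\epsilon_g(w)\ge c\min\{1,\sqrt{D/N}\}.$$

If $N/(P^2D)^{1/3}$ is below a small constant, this gives $P\epsilon_g(w)\ge N$ for every $w$. By (10), w.h.p. $Z=0$. ∎

*Proof of Theorem 2: the algorithm.* Let $N\ge A(P^2D)^{1/3}$, where the large constant $A$ is chosen last. The density of $t_\mu$ is at most $C\sqrt D$, and $P\sqrt{D/N}\le A^{-3/2}N$. By Chebyshev's inequality, for each fixed $\eta>0$, w.h.p.

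$$\sum_\mu e^{-\eta\sqrt N\,t_\mu}\le C\eta^{-1}A^{-3/2}N . \tag{11}$$

We use (11) for finitely many absolute constants $\eta$, and condition on the data from now on.

*Step 1: a dual estimate.* Put $s_i=(\operatorname{sgn}(F_i\cdot x^\mu))_\mu$ and $t=(t_\mu)_\mu$. Define

$$T=\{p\ge0:|p|+\langle p,t\rangle=1\},\qquad W=\min_{p\in T}\sum_i|\langle p,s_i\rangle| .$$

Lemma 5 gives $\mathbb E|\langle p,s_i\rangle|\ge c|p|$. Testing against $\operatorname{sgn}(F_i\cdot e)$ gives $\mathbb E|\langle p,s_i\rangle|\ge\frac2\pi\langle p,t\rangle$. So this mean is at least a constant $c_0$ on $T$.

Let $Y=\sum_i\sigma_is_i$, with independent uniform signs $\sigma_i$. Symmetrization and contraction give

$$\mathbb EW\ge c_0N-2\,\mathbb E\sup_{p\in T}\langle p,Y\rangle\ge c_0N-2\eta N-2\,\mathbb E|(Y-\eta Nt)_+| .$$

By Hoeffding's inequality, $\mathbb E|(Y-\eta Nt)_+|^2\le2N\sum_\mu e^{-\eta^2Nt_\mu^2/2}$. Take $\eta=c_0/16$. For large $A$, (11) then gives $\mathbb EW\ge3c_0N/4$.

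Replacing $s_i$ by an independent copy $s_i'$ increases $W$ by at most $|\langle p^*,s_i'\rangle|$, where $p^*$ is the old minimizer. The Efron–Stein inequality and Lemma 5 give

$$\operatorname{Var}W\le N\big(3+P\sqrt{L/D}\big)=o(N^2),$$

since $N\ge D$. So w.h.p. $W\ge c_0N/2$.

*Step 2: a fractional solution.* Fix a large constant $K$, and put $R_\mu=2K\sqrt N+c_0Nt_\mu/4$. For $p\in T$ and large $A$, (11) gives

$$\langle p,R\rangle\le\tfrac{c_0}2N\langle p,t\rangle+|p|\,\big|(2K\sqrt N-c_0Nt/4)_+\big|\le\tfrac{c_0}2N\le W .$$

By linear programming duality, some $\bar w\in[-1,1]^N$ has $f_{\bar w}(x^\mu)\ge R_\mu$ for all $\mu$. By (11), it satisfies with room to spare the convex constraints

$$\Delta^\mu(\bar w)\ge K\ \text{ for all }\mu,\qquad\sum_\mu e^{-\Delta^\mu(\bar w)}\le N .$$

These constraints do not involve the teacher. The ellipsoid method finds a point $\bar w\in[-1,1]^N$ satisfying them in polynomial time.

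*Step 3: rounding.* We use the partial colouring theorem of [17]. Let $v_\mu\in\mathbb R^n$ and $u\in[-1,1]^n$, and let $c_\mu\ge0$ satisfy $\sum_\mu e^{-c_\mu^2/16}\le n/16$. Then a randomized polynomial-time algorithm finds $u'\in[-1,1]^n$ with $|\langle v_\mu,u'-u\rangle|\le c_\mu|v_\mu|$ for all $\mu$, and with at least $n/2$ coordinates within $1/N$ of $\pm1$. Its constant success probability is amplified by repetition.

Start from $\bar w$ and apply this theorem repeatedly to the $n$ coordinates not yet within $1/N$ of $\pm1$. Let $v_\mu$ be the feature vector of pattern $\mu$ restricted to those coordinates, so that $|v_\mu|=\sqrt n$. Choose

$$c_\mu^2=16\big(\Delta^\mu(\bar w)+\ln(16N/n)\big).$$

The number $n$ at least halves in each round. Including the final rounding to signs, the total change in stability $\mu$ is therefore at most $C\sqrt{1+\Delta^\mu(\bar w)}$. For $K$ large enough, this is smaller than $\Delta^\mu(\bar w)$. The resulting sign vector is a solution. ∎
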